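\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\rvec}{\mathbf r}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\AGM}{\operatorname{AGM}}
\newcommand{\re}{\operatorname{Re}}
\title{Sample-size thresholds for system reliability limits\\when component tests stop before the mission time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Component life tests often end before the mission time, so that a confidence limit for the system must extrapolate every lifetime distribution.
A certified Buehler computation keeps its coverage for such data, but the limit may be nearly zero.
We determine how the number $n$ of test units per component must grow with the number $d$ of independent components.
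All tests stop at a fixed time $t_c$ before the mission time $t_*$, and component reliabilities are bounded away from zero.
For Weibull lifetimes with unknown shapes in a fixed interval $[a,b]$, the threshold as $d\to\infty$ is
\[
\log n\sim4\sqrt{\pi^{-1}\AGM(b,b-a)\,\log(t_*/t_c)\,\log d},
\]
where $\AGM$ is the arithmetic--geometric mean.
Below it, there is a $k$-out-of-$d$ system for which every lower limit with coverage $1-\alpha$ is near zero, with probability at least $1-\alpha-o(1)$, at some parameter whose reliability is near one.
Above it, an explicit ordering gives a uniformly consistent certified limit for every binary structure, using two cells.
For lognormal lifetimes with a fixed smallest scale, the required $\log n$ has order $(\log d)^{3/4}$, with bounds that differ by a factor of ten.
If Weibull sample sizes are randomized and coverage is averaged over the plan, any expected size growing faster than $(\log d)^2$ suffices.
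\end{abstract}
\noindent\textbf{Keywords:} system reliability; Buehler confidence limits; Type-I censoring; minimax lower bounds; nuisance parameters.

\section{Introduction}
\label{sec:introduction}
A system may have to operate for longer than any of its components can be tested.
Its reliability is then assessed through a lifetime model that carries the test results forward to the mission time.
Treating the components separately is expensive.
For example, after $n$ failure-free tests of each of $d$ series components, the product of exact $90\%$ component limits is at most $0.1^{d/n}$, so $n$ must grow at least in proportion to $d$.
A joint limit can do much better.

\citet{li2026} computes the joint ordered limit of \citet{buehler1957} with a guarantee of coverage at every budget.
That theory includes censored lognormal and Weibull data with all nuisance parameters retained.
It leaves the number of components as the principal computational difficulty and proposes censored data as a next application.

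We show that, for tests stopping before the mission time, the number of components is also a statistical obstacle.
No change of ordering, enclosure, localization or simulation budget can remove it.
Throughout, components are independent, their reliabilities exceed a fixed positive number, $d\to\infty$, and the censoring time $t_c$ and mission time $t_*$ are fixed, with $\tau=\log(t_*/t_c)>0$.

There are three main results.
First, for Weibull components with unknown shapes in $[a,b]$, where $0<a<b<\infty$, there is a sharp threshold at
\begin{equation}
n=\exp\bigl\{(c_W+o(1))\sqrt{\log d}\bigr\},
\qquad
c_W=4\sqrt{\tau\AGM(b,b-a)/\pi}.
\label{eq:threshold}
\end{equation}
Shapes in $[1,3]$ and tests lasting half the mission give $c_W\approx2.96$.
Below the threshold, a suitable voting system has nearly certain success and nearly certain failure as statistically indistinguishable alternatives.
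Above it, one choice of component estimators gives consistent certified limits for all structures.
Second, for lognormal components with a fixed smallest scale, the required size is $\exp\{\Theta((\log d)^{3/4})\}$, even when the scale is known.
Third, the lower bounds persist under any fixed unequal allocation of units.
A randomized allocation needs only slightly more than $(\log d)^2$ Weibull units per component in expectation, if coverage is averaged over the plan.

Both thresholds grow faster than every power of $\log d$ and more slowly than every power of $d$.
By comparison, tests that reach the mission time need only $n\to\infty$, whatever the value of $d$.
The results concern the worst case over structures and parameters, and a particular structure may need fewer units.

Section~\ref{sec:literature} discusses earlier work, and Section~\ref{sec:framework} defines the problem.
Section~\ref{sec:method} reduces it to a single component and constructs the exponential sum used in the proofs.
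Section~\ref{sec:models} establishes the thresholds.
Section~\ref{sec:allocation} treats other allocations, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related work}
\label{sec:literature}
\subsection{Ordered limits and lifetime data}
The Buehler limit is the largest valid limit that respects a prescribed ordering \citep{buehler1957,lloyd2003}.
\citet{li2026} encloses it by bounds over parameter cells and accounts for simulation error and for localization in the manner of \citet{bergerboos1994}.
These guarantees compare the output with the ideal endpoint, without bounding the distance from that endpoint to the true reliability.
For lifetime data, \citet{huang1991} minimize a Weibull reliability bound over the unknown shape, and \citet{hong2014} give large-sample intervals for a fixed system.
We know of no earlier threshold for the sample size when the tests require extrapolation and the system grows.

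\subsection{Functionals of many parameters}
Lower bounds from two priors with nearly equal data distributions are standard in functional estimation \citep{lepski1999,cailow2011}.
\citet{polyanskiywu2021} show that, for separable functionals, such bounds are dual to a bias--variance problem.
We follow this general approach.
The work here is to solve the resulting extremal problem for censored lifetimes, at the accuracy that a voting system demands, and to attain the bound for nonseparable system functions.
The Weibull estimator is a weighted version of the product-limit estimator of \citet{kaplan1958}, analyzed by counting-process methods \citep{andersen1993}.
The randomized plan uses the debiasing device of \citet{mcleish2011} and \citet{rheeglynn2015}.

\subsection{Stable extrapolation}
\citet{demanet2019} and \citet{batenkov2019} obtain optimal rates for extrapolating analytic functions from noisy values.
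Closest to our analytic problem, \citet{brown2024} show that mixtures of decaying exponentials cannot be stably extrapolated to the left of the observation interval, and they find a power law to the right.
Weibull extrapolation goes to the left, but the decay rates are bounded.
Our exponential sum is a contour integral against the reciprocal of a Blaschke product, as in \citet{newman1976}.
Its nodes discretize a condenser equilibrium measure, the classical choice in Zolotarev's rational approximation problem \citep{safftotik1997}.
The estimates needed for it are proved below.

\section{Statistical formulation}
\label{sec:framework}
\subsection{The system and the censored observation model}
For each of $d$ components, $n$ units run until failure or until time $t_c$.
Failure times are recorded exactly, and all lifetimes are independent.
Component $i$ has parameter $\vartheta_i$, survives the mission with probability $r_i$ and fails with probability $q_i=1-r_i$.
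For $\theta=(\vartheta_1,\ldots,\vartheta_d)$ and a known binary structure $\varphi$, the system reliability is
\[
R(\theta)=f(\rvec)=\sum_{z\in\{0,1\}^d}\varphi(z)\prod_{i=1}^d r_i^{z_i}(1-r_i)^{1-z_i}.
\]
We use the same polynomial $f$ outside the unit cube.
A $k$-out-of-$d$ voting system works when at least $k$ components work.

Fix $r_0\in(0,1)$ and require $r_i\ge r_0$ for all $i$.
Subject to this restriction, the component parameters vary freely in one of two models for a lifetime $Y$.
\begin{description}
\item[Weibull.] $\Prb(Y>t)=\exp\{-\lambda(t/t_c)^\beta\}$, with $\lambda>0$ and $\beta\in[a,b]$, where $0<a<b<\infty$.
Thus $r=\exp(-\lambda e^{\tau\beta})$.
\item[Lognormal.] $\log Y\sim N(\mu,\sigma^2)$, with $\sigma$ in a prescribed set whose smallest element is $\sigma_0>0$.
Both $\{\sigma_0\}$ and $[\sigma_0,\infty)$ are allowed.
\end{description}
The quantities $\tau,r_0,a,b,\sigma_0$ and the level $\alpha\in(0,1)$ are fixed.
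The letter $C$ denotes positive constants depending only on them.
Asymptotic statements are uniform in the component parameters, and inequalities involving $d$ are asserted for all sufficiently large $d$.

A possibly randomized lower limit $\ell$ is \emph{valid} if $\Prb_\theta\{\ell\le R(\theta)\}\ge1-\alpha$ for every $\theta$.
An ordering statistic $T$ gives the valid Buehler limit
\[
L_\alpha(x)=\inf\{R(\theta):G_x(\theta)>\alpha\},
\qquad
G_x(\theta)=\Prb_\theta\{T(X)\ge T(x)\},
\]
with value one for an empty set.
The exact, simulated and localized outputs of \citet[Corollary~1 and Theorem~4]{li2026} are also valid.

\subsection{Adequate and inadequate sample sizes}
We call a sequence $n=n(d)$ \emph{inadequate} if there are $\varepsilon_d\to0$ and $k_d$-out-of-$d$ systems with the following property.
For every valid $\ell$, some $\theta$ satisfies
\begin{equation}
R(\theta)\ge1-\varepsilon_d,
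\qquad
\Prb_\theta(\ell>\varepsilon_d)\le\alpha+\varepsilon_d.
\label{eq:inadequate}
\end{equation}
At this parameter, $\ell$ is asymptotically no better than the rule that ignores the data and reports one with probability $\alpha$ and zero otherwise.

We call the sequence \emph{adequate} if there are component estimators $\widehat r_i$ and $\varepsilon_d\to0$ such that, for every binary structure, $T=f(\widehat r_1,\ldots,\widehat r_d)$ satisfies
\begin{equation}
\sup_\theta\Prb_\theta\{|T-R(\theta)|\ge\varepsilon_d\}\le\varepsilon_d.
\label{eq:adequate}
\end{equation}
In that case certification needs no search.

\begin{proposition}[Two-cell certificate]
\label{prop:certificate}
Suppose that \eqref{eq:adequate} holds with $\varepsilon=\varepsilon_d<\min(\alpha,1-\alpha)$.
Put $R_-=f(r_0,\ldots,r_0)$ for a coherent structure and $R_-=0$ otherwise.
Let $\ell(x)$ be $T(x)-\varepsilon$ clipped to $[R_-,1]$.
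Then $\ell(x)\le L_\alpha(x)$ for every $x$, and $\Prb_\theta\{\ell\ge R(\theta)-2\varepsilon\}\ge1-\varepsilon$ for every $\theta$.
For a coherent structure, also $L_\alpha(x)\le\ell(x)+2\varepsilon$.
\end{proposition}
\begin{proof}
On the cell $\{R\le T(x)-\varepsilon\}$ we have $G_x\le\varepsilon<\alpha$, so it contains no feasible parameter.
On its complement, $R\ge\ell(x)$.
This proves the first assertion, and the second follows from \eqref{eq:adequate}.
The third is immediate if $T(x)+\varepsilon\ge1$.
Otherwise, a coherent system attains the reliability $\max\{R_-,T(x)+\varepsilon\}$ at some $\theta$, and there $G_x(\theta)\ge1-\varepsilon>\alpha$.
\end{proof}

\section{A general reduction to one component}
\label{sec:method}
\subsection{Indistinguishable component populations}
Fix a reference parameter $\vartheta_0$.
Let $\rho_\vartheta$ be the likelihood ratio of one unit's record under $\vartheta$ relative to $\vartheta_0$, and let $\rho_\vartheta^{\otimes n}$ be the ratio for $n$ units.
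The norm $\|\cdot\|$ is the $L^2$ norm under $\vartheta_0$.

\begin{proposition}[Criterion for inadequacy]
\label{prop:lower}
For each $d$, let $\vartheta_0$ be a reference parameter and let $\eta$ be a finitely supported signed measure on the component parameters, with total mass zero and total variation at most one.
Let $q_{\max}$ be the largest failure probability at $\vartheta_0$ or on the support of $\eta$.
If
\begin{equation}
d\,\Bigl\|\int\rho_\vartheta^{\otimes n}\,d\eta\Bigr\|^2\longrightarrow0,
\qquad
\frac d{q_{\max}}\Bigl(\int q\,d\eta\Bigr)^2\longrightarrow\infty,
\label{eq:criterion}
\end{equation}
then $n$ is inadequate.
\end{proposition}
\begin{proof}
We may assume that $\Delta=\int q\,d\eta>0$.
The positive and negative parts of $\eta$ have equal masses of at most $1/2$.
Add an atom at $\vartheta_0$ to each to obtain probability measures $\pi^+$ and $\pi^-$ with $\pi^+-\pi^-=\eta$.
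Let $P^\pm$ be the resulting laws of one component's data, and let $q^\pm$ be the mean failure probabilities.
The density of $P^-$ relative to the reference law is at least $1/2$, so
\[
\chi^2(P^+\Vert P^-)\le2\Bigl\|\int\rho_\vartheta^{\otimes n}\,d\eta\Bigr\|^2.
\]
Draw the $d$ parameters independently from $\pi^+$, or independently from $\pi^-$.
By Pinsker's inequality, the two laws of the complete data differ in total variation by at most $\{d\chi^2(P^+\Vert P^-)/2\}^{1/2}=o(1)$.

Let the system work when at most $d(q^++q^-)/2$ components fail.
Under the two priors, the number of mission failures is $\operatorname{Bin}(d,q^\pm)$.
Put $\xi^2=4q_{\max}/(d\Delta^2)$, which tends to zero.
Chebyshev's inequality bounds the first prior mean of $R$, and the second prior mean of $1-R$, by $\xi^2$.
Hence $R\le\xi$ under the first prior, and $R\ge1-\xi$ under the second, each with probability at least $1-\xi$.

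For a valid limit, the event $\{\ell>\xi\}$ has probability at most $\alpha+\xi$ under the first prior.
Its probability under the second is therefore at most $\alpha+o(1)$, uniformly in $\ell$.
Averaging over the parameters with $R\ge1-\xi$ gives one that satisfies \eqref{eq:inadequate}.
\end{proof}

\subsection{Propagation of component errors}
\begin{proposition}[Criterion for adequacy]
\label{prop:upper}
Let $\widehat r_i$ be independent, with means $\widetilde r_i\in(0,1)$.
Suppose that, for some $\delta\le1$,
\[
\Var\widehat r_i\le\delta\,\widetilde r_i(1-\widetilde r_i)\quad(1\le i\le d),
\qquad
\sum_{i=1}^d\frac{(\widetilde r_i-r_i)^2}{\widetilde r_i(1-\widetilde r_i)}\le\delta.
\]
Then $\E\{f(\widehat\rvec)-f(\rvec)\}^2\le\delta$ for every binary structure.
\end{proposition}
\begin{proof}
Use the standard orthogonal expansion
\[
f(y)=\sum_{J\subseteq\{1,\ldots,d\}}f_J\prod_{i\in J}\frac{y_i-\widetilde r_i}{\sqrt{\widetilde r_i(1-\widetilde r_i)}}.
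\]
For independent Bernoulli variables with means $\widetilde r_i$, the products are orthonormal and $f$ is binary.
Thus $\sum_{J\ne\emptyset}f_J^2\le1/4$.
The products remain orthogonal at $y=\widehat\rvec$, so $f(\widehat\rvec)$ has mean $f(\widetilde\rvec)$ and variance at most $\sum_{J\ne\emptyset}f_J^2\delta^{|J|}\le\delta/4$.
Finally, $f(\rvec)$ and $f(\widetilde\rvec)$ are probabilities of one event under product laws whose Kullback--Leibler divergence is at most $\delta$.
Pinsker's inequality bounds the squared bias by $\delta/2$.
\end{proof}

Adequacy follows by Markov's inequality whenever $\delta\to0$ uniformly.
If the tests reached the mission time, the observed survival fractions would give $\delta=1/n$ for every $d$.

\subsection{An exponential sum for extrapolation}
Given $0<a<b$, put
\[
I=[s_-,s_+]=[a/2,\,b-a/2],
\qquad
\kappa=\frac2\pi\AGM(b,b-a).
\]
For distinct nodes $s_1,\ldots,s_N\in I$, define
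\[
W(s)=\prod_{j=1}^N\frac{s-s_j}{s+s_j},
\qquad
S=2\sum_js_j,
\qquad
w_j=\frac1{W'(s_j)},
\qquad
D(v)=\sum_jw_je^{vs_j}.
\]
For an entire function $F$ and a positively oriented contour enclosing $I$, the residue theorem gives
\begin{equation}
\sum_jw_jF(s_j)=\frac1{2\pi i}\oint\frac{F(s)}{W(s)}\,ds.
\label{eq:contour}
\end{equation}

\begin{proposition}[Choice of nodes]
\label{prop:nodes}
For every sufficiently large $K$, there are nodes with
\[
|S-\kappa K|\le2s_+,
\qquad
\sum_j|w_j|\le Se^K,
\qquad
\max_I|W|\le e^{-K+C\sqrt K}.
\]
\end{proposition}
\begin{proof}
Define a kernel and a measure on $I$ by
\[
g(s,x)=\log\Bigl|\frac{s+x}{s-x}\Bigr|,
\qquad
\nu(dx)=\frac{\kappa\,dx}{\pi\sqrt{(x^2-s_-^2)(s_+^2-x^2)}}.
\]
The density of $\nu$ belongs to $L^{3/2}$.
H\"older's inequality shows that $\int g(s,x)^2\,\nu(dx)$ is bounded for $s$ in bounded subsets of $\mathbb C$.
In particular, $U(s)=\int g(s,x)\,\nu(dx)$ is continuous.

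We claim that $U=1$ on $I$.
In the variable $x^2$, the measure $2x\,\nu(dx)/\kappa$ is the arcsine law on $[s_-^2,s_+^2]$.
Hence, in the first quadrant, $U$ is the real part of an analytic function with derivative
\[
-\int\frac{2x\,\nu(dx)}{s^2-x^2}=-\frac\kappa{\sqrt{(s^2-s_-^2)(s^2-s_+^2)}}.
\]
This derivative has imaginary boundary values inside $I$, so $U$ is constant there.
Since $U$ vanishes at infinity, the constant is
\[
\kappa\int_{s_+}^\infty\frac{ds}{\sqrt{(s^2-s_-^2)(s^2-s_+^2)}}
=\kappa\int_0^{\pi/2}\frac{d\omega}{\sqrt{s_+^2-s_-^2\sin^2\omega}}
=\frac{\kappa\pi}{2\AGM\bigl(s_+,\sqrt{s_+^2-s_-^2}\bigr)},
\]
by the substitution $s=s_+/\sin\omega$ and Gauss's formula.
The last two arguments are the arithmetic and geometric means of $b$ and $b-a$, which proves the claim.

Starting at $s_1=s_-$, divide $I$ into intervals $[s_j,s_{j+1}]$ of mass $1/K$ and a final interval $[s_N,s_+]$ of smaller mass.
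Bounding $x$ by the endpoints in $K\int2x\,\nu(dx)=\kappa K$ gives the estimate for $S$.

For $s,x>0$, the kernel $g(s,x)$ is positive and decreases as $x$ moves away from $s$ on either side.
For $l\ne j$, compare $g(s_j,s_l)$ with the average of $g(s_j,\cdot)$ over the interval adjacent to $s_l$ on the side of $s_j$.
These intervals are distinct, so $\sum_{l\ne j}g(s_j,s_l)\le KU(s_j)=K$.
Therefore $|w_j|\le2s_je^K$.

Finally, let $s$ lie in an interval $I_0$ of the partition.
On each other interval, $g(s,\cdot)$ is largest at the endpoint nearest $I_0$, and these endpoints are distinct nodes.
By the Cauchy--Schwarz inequality,
\[
-\log|W(s)|=\sum_jg(s,s_j)\ge K\Bigl\{1-\int_{I_0}g(s,x)\,\nu(dx)\Bigr\}\ge K-C\sqrt K.
\qedhere
\]
\end{proof}

The next result shows that $D$ is small on one half-line and grows rapidly on the other.
The first half-line will correspond to the test period.

\begin{proposition}[Growth outside the test period]
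\label{prop:growth}
For these nodes, $\sum_jw_j=S$ and
\begin{equation}
|W(s)|^{-1}\le\exp\bigl(S/|s|+CS/|s|^3\bigr),\qquad|s|\ge2s_+.
\label{eq:circle}
\end{equation}
On the boundary $\Gamma$ of $\{|s|\le S,\ \re s\ge1/S\}$ we have $|W|^{-1}\le C$.
For $v>0$,
\begin{equation}
|D(-v)|\le CS,
\qquad
D(v)\ge v^{-1}\sinh^2\sqrt{Sv}.
\label{eq:growth}
\end{equation}
\end{proposition}
\begin{proof}
For $|s|>s_+$,
\[
1+\sum_j\frac{w_j}{s-s_j}=\frac1{W(s)}
=\exp\Bigl(\frac Ss+2\sum_{k=3,5,\ldots}\sum_j\frac{s_j^k}{ks^k}\Bigr).
\]
This gives $\sum_jw_j=S$ and \eqref{eq:circle}, which also bounds $1/W$ on the circular part of $\Gamma$.
On the vertical part, each factor of $1/W$ has modulus at most $(s_j+1/S)/(s_j-1/S)\le1+C/S$, and there are $N\le S/a$ factors.
Since $\Gamma$ has length at most $2\pi S$, formula \eqref{eq:contour} now bounds $D(-v)$.

All coefficients in the exponent above are positive.
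Comparing coefficients of $s^{-k-1}$ gives $\sum_jw_js_j^k\ge S^{k+1}/(k+1)!$.
Using $\binom{2k+1}k\ge2^{2k+1}/(2k+2)$, we obtain
\[
D(v)\ge\sum_{k\ge0}\frac{S^{k+1}v^k}{k!\,(k+1)!}
\ge\frac1{2v}\sum_{k\ge0}\frac{(2\sqrt{Sv})^{2k+2}}{(2k+2)!}
=\frac{\sinh^2\sqrt{Sv}}v.
\qedhere
\]
\end{proof}

\section{Thresholds for different lifetime models}
\label{sec:models}
\subsection{Weibull components}
The constant in \eqref{eq:threshold} equals $\sqrt{8\kappa\tau}$.
Both proofs below take $K\sim\frac12\log d$ in Proposition~\ref{prop:nodes}, so that
\begin{equation}
4\sqrt{\tau S}\sim c_W\sqrt{\log d}.
\label{eq:constant}
\end{equation}

\begin{theorem}[Weibull lower bound]
\label{thm:wlower}
In the Weibull model, $n$ is inadequate if $\limsup_{d\to\infty}\log n/\sqrt{\log d}<c_W$.
\end{theorem}
\begin{proof}
Give every component $\lambda=\exp\{-(\log d)^{2/3}\}$, so that only the shapes vary.
Then $q\le C\lambda\to0$, and the restriction $r\ge r_0$ holds.
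Take reference shape $a$, let $K=\frac12\log(d\lambda)$, and put
\[
\eta=\gamma\sum_jw_j(\delta_{s_j+a/2}-\delta_a),
\qquad
\gamma=(dn\lambda S^6)^{-1/2},
\]
where $\delta_\beta$ is a unit mass at $\beta$.
This measure is supported in $[a,b]$ and has mass zero.
Its total variation is at most $2\gamma Se^K\le2/S^2\le1$.

We first bound its effect on the data.
A failure at time $Y\le t_c$ is recorded as $u=\log(t_c/Y)\ge0$, with density
\[
p_\beta(u)=\lambda\beta e^{-\beta u}\exp(-\lambda e^{-\beta u}).
\]
Thus $\rho_\beta=p_\beta/p_a$ for a failure and $\rho_\beta=1$ for a censored unit.
For each record this is an entire function of $\beta$.
Let $\beta=s+a/2$ with $s\in\Gamma$.
Direct integration gives $\int_0^\infty p_\beta=1-e^{-\lambda}$, so $\rho_\beta$ still has mean one, and
\[
\|\rho_\beta\|^2\le1+\frac{\lambda e^{3\lambda}|\beta|^2}a\int_0^\infty e^{-2u\re s}\,du\le1+C\lambda S^3.
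\]
Since $n\lambda S^3\to0$, it follows that $\|\rho_\beta^{\otimes n}-1\|^2=\|\rho_\beta\|^{2n}-1\le Cn\lambda S^3$.
Apply \eqref{eq:contour} on $\Gamma$ to $\rho_{s+a/2}^{\otimes n}-1$.
Minkowski's inequality gives
\[
d\,\Bigl\|\int\rho_\beta^{\otimes n}\,d\eta\Bigr\|^2\le Cd\gamma^2n\lambda S^5=C/S\longrightarrow0.
\]

Next consider the mission failure probability $q(\beta)=1-\exp(-\lambda e^{\tau\beta})$.
On the circle $|s|=\sqrt S$ we have $|\lambda e^{\tau\beta}|\le\lambda e^{C\sqrt S}\to0$, and hence $|q(\beta)-\lambda e^{\tau\beta}|\le\lambda^2e^{C\sqrt S}$.
Applying \eqref{eq:contour} and \eqref{eq:circle} to this remainder yields
\[
\frac1{\gamma\lambda}\int q\,d\eta
=e^{\tau a/2}D(\tau)+O(\lambda e^{C\sqrt S})-\frac{Sq(a)}\lambda
\ge\frac{e^{2\sqrt{\tau S}}}C,
\]
where the last step uses \eqref{eq:growth} and $q(a)\le C\lambda$.
Therefore
\[
\frac d{q_{\max}}\Bigl(\int q\,d\eta\Bigr)^2\ge\frac{e^{4\sqrt{\tau S}}}{CnS^6},
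\]
which tends to infinity by \eqref{eq:constant}.
Proposition~\ref{prop:lower} applies.
\end{proof}

The components in this construction are all highly reliable, and they share one probability of failing during the test.
The lower bound thus holds even if that probability is known.
The same nodes give an estimator that attains the bound.

\begin{theorem}[Matching Weibull ordering]
\label{thm:wupper}
In the Weibull model, $n$ is adequate if $\liminf_{d\to\infty}\log n/\sqrt{\log d}>c_W$.
\end{theorem}
\begin{proof}
Take $K=\frac12\log d+(\log d)^{2/3}$ and $M=\sqrt S\,e^{2\sqrt{\tau S}}$.
By \eqref{eq:constant}, $M^2/n\to0$.
We first construct a real function $\psi$ such that, uniformly for $\beta\in[a,b]$,
\begin{equation}
\int_0^\infty\psi(u)\beta e^{-\beta u}\,du=e^{\tau\beta}+o(d^{-1/2}),
\qquad
\int_0^\infty\psi(u)^2\beta e^{-\beta u}\,du\le CM^2.
\label{eq:psi}
\end{equation}

Put $Q(s)=\sum_jw_je^{\tau s_j}/(s-s_j)$ and $\varrho=\sqrt{S/\tau}$.
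For a circle enclosing $I$, the integral
\[
\frac1{2\pi i}\oint\frac{e^{\tau\zeta}}{W(\zeta)(s-\zeta)}\,d\zeta
\]
equals $Q(s)$ when $s$ is outside and $Q(s)-e^{\tau s}/W(s)$ when $s$ is inside.
On $|\zeta|=\varrho$ and on $|\zeta|=\varrho+2$, inequality \eqref{eq:circle} gives $|e^{\tau\zeta}/W(\zeta)|\le Ce^{2\sqrt{\tau S}}$.
The two circles give, respectively,
\[
|Q(s)|\le CM\quad(|s|\ge\varrho+1),
\qquad
|W(s)Q(s)-e^{\tau s}|\le CM|W(s)|\quad(|s|\le\varrho+1).
\]
On the imaginary axis $|W|=|e^{\tau s}|=1$, so $|WQ|\le CM$ there.
On $I$, Proposition~\ref{prop:nodes} gives $|WQ-e^{\tau s}|\le CMe^{-K+C\sqrt K}=o(d^{-1/2})$.

The real rational function $e^{\tau a/2}W(s)Q(s)/(s+a/2)$ vanishes at infinity and has only negative poles.
It is therefore the Laplace transform of a real function $\psi_0$, and Plancherel's identity gives $\int_0^\infty\psi_0^2\le CM^2$.
Setting $\psi(u)=e^{au/2}\psi_0(u)$ and $s=\beta-a/2$ proves \eqref{eq:psi}.

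Write $\psi_t=\psi(\log(t_c/t))$.
For a component with observed failure times $y_1<y_2<\cdots$, define
\begin{equation}
\widehat r=\prod_j\Bigl(1-\frac{\psi_{y_j}}{n-j+1}\Bigr).
\label{eq:estimator}
\end{equation}
To analyze it, let $H(t)=\lambda(t/t_c)^\beta$ and $m=r_0n/2$.
Let $J(t)$ be a counting process on $[0,t_c]$ with compensator $\int V\,dH$, where $V(t)=\max\{n-J(t-),m\}$.
Couple it with the observed failure process so that they agree while at least $m$ units survive, and put $r^*=\prod_{t\le t_c}\{1-\psi_t\Delta J(t)/V(t)\}$.
Each unit survives the test with probability at least $r_0$.
Chernoff's inequality shows that $r^*=\widehat r$ for all $d$ components, except with probability at most $de^{-r_0n/8}\to0$.

The process
\[
Z(t)=\exp\Bigl(\int_0^t\psi_v\,dH(v)\Bigr)\prod_{v\le t}\Bigl\{1-\frac{\psi_v\Delta J(v)}{V(v)}\Bigr\}
\]
satisfies $dZ=-Z(t-)(\psi_t/V)(dJ-V\,dH)$.
It is a locally square-integrable martingale with $d\langle Z\rangle\le m^{-1}Z(t-)^2\psi_t^2\,dH$.
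Stopping, Gronwall's inequality and \eqref{eq:psi} show that it is an $L^2$ martingale, with
\[
\E Z(t_c)=1,
\qquad
\E Z(t_c)^2\le\exp\Bigl(\frac1m\int_0^{t_c}\psi_t^2\,dH\Bigr)\le\exp(C\lambda M^2/n).
\]
Now $\lambda\le-\log r\le q/r_0$.
The first part of \eqref{eq:psi} therefore gives
\[
\widetilde r=\E r^*=r\exp\{\lambda\,o(d^{-1/2})\}=r+q\,o(d^{-1/2}),
\qquad
\Var r^*\le CqM^2/n.
\]
In particular, $\widetilde r\in(0,1)$ and $\widetilde r(1-\widetilde r)\ge q/C$.
Proposition~\ref{prop:upper} applies to the independent variables $r_i^*$ with $\delta\to0$, and the coupling transfers \eqref{eq:adequate} to the estimators \eqref{eq:estimator}.
\end{proof}

\subsection{Lognormal components}
Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put $h=\tau/\sigma_0$.
Far in its lower tail, a lognormal law behaves locally like a Weibull law with a large shape.
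A system of $d$ components is sensitive to local shapes of order $\sqrt{\log d}$, which accounts for the larger exponent below.

\begin{theorem}[Lognormal lower bound]
\label{thm:llower}
In the lognormal model, $n$ is inadequate if $\log n\le\frac12\sqrt{\tau/\sigma_0}\,(\log d)^{3/4}$ for all large $d$.
\end{theorem}
\begin{proof}
Fix $\sigma=\sigma_0$ and use the parameter $z=(\mu-\log t_c)/\sigma_0$.
The variable $v=\log(t_c/Y)/\sigma_0$ has density $\phi(z+v)$.
A unit fails the test when $v\ge0$ and fails the mission when $v\ge-h$.

Apply Proposition~\ref{prop:nodes} with $a=1.1$, $b=1.2$ and $K=0.08\log d$.
Since $\kappa\ge(2/\pi)\sqrt{0.12}>0.22$, we have $S\ge0.0176\log d$.
Put $A=\sqrt{\log d}$, take reference parameter $z_0=aA$, and let $z_j=(s_j+a/2)A\in[z_0,bA]$.
Define
\[
\eta=\gamma\sum_j\frac{w_j}{\phi(z_j)}(\delta_{z_j}-\delta_{2A}),
\qquad
\gamma^2=\frac{\phi(z_0)}{dnS^3}.
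\]
All these parameters have reliability tending to one.
Because $\phi(z_0)=d^{-0.605}/\sqrt{2\pi}$ and $\phi(bA)=d^{-0.72}/\sqrt{2\pi}$, the total variation is at most
\[
2\gamma Se^K/\phi(bA)\le Cd^{-0.8025+0.08+0.72}\le1.
\]
The atoms at the $z_j$ contribute the signed density
\[
e(v)=\gamma\sum_jw_j\frac{\phi(z_j+v)}{\phi(z_j)}=\gamma\exp(-z_0v/2-v^2/2)\,D(-Av).
\]

We begin with the record of one unit.
By \eqref{eq:growth},
\[
\int_0^\infty\frac{e(v)^2}{\phi(z_0+v)}\,dv
=\frac{\gamma^2}{\phi(z_0)}\int_0^\infty\exp(-v^2/2)D(-Av)^2\,dv\le\frac C{dnS}.
\]
For $z\ge z_0$ we have $0\le\rho_z\le1$ on failures.
The corresponding integral for the atom at $2A$ is thus at most $\Phi(-2A)\le d^{-2}\le1/(dnS)$.
The function $\int\rho_z\,d\eta$ has mean zero and is constant on the censoring event, whose probability exceeds $1/2$.
By the Cauchy--Schwarz inequality, that event contributes no more to the squared norm than the failures do.
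Hence $\|\int\rho_z\,d\eta\|^2\le C/(dnS)$.

To pass to $n$ units, put $p=\Phi(-z_0)\le d^{-0.605}$.
For $z\ge z_0$ we have $\|\rho_z-1\|^2\le p+p^2/(1-p)\le2p$.
Expand $\rho_z^{\otimes n}$ into orthogonal products of the factors $\rho_z-1$.
The terms of degree at least two have total squared norm at most $(1+2p)^n-1-2np\le4n^2p^2$.
The constant term integrates to zero against $\eta$.
Since $n=d^{o(1)}$,
\[
d\,\Bigl\|\int\rho_z^{\otimes n}\,d\eta\Bigr\|^2\le C/S+4dn^2p^2\longrightarrow0.
\]

It remains to estimate $\int q\,d\eta$.
The atom at $2A$ contributes at most $\Phi(h-2A)=d^{-2+o(1)}=o(\gamma)$ in absolute value.
The other atoms contribute $\int_{-h}^\infty e(v)\,dv$.
By \eqref{eq:growth}, the integral over $v\ge0$ is $O(\gamma S)$, the integrand is positive for $v<0$, and
\[
e(v)\ge\frac\gamma{CA}\sinh^2\sqrt{0.95\,SAh},\qquad-h\le v\le-0.95h.
\]
As $2\sqrt{0.95\times0.0176}>0.258$, we obtain $\int q\,d\eta\ge\gamma\exp\{0.255\sqrt h(\log d)^{3/4}\}$.
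Also $q_{\max}=\Phi(h-z_0)\le\phi(z_0)\exp(hz_0)$.
Therefore
\[
\frac d{q_{\max}}\Bigl(\int q\,d\eta\Bigr)^2\ge\frac{\exp\{0.51\sqrt h(\log d)^{3/4}-hz_0\}}{nS^3}\longrightarrow\infty,
\]
and Proposition~\ref{prop:lower} applies.
\end{proof}

\begin{theorem}[Lognormal ordering]
\label{thm:lupper}
In the lognormal model, $n$ is adequate if $\log n\ge5\sqrt{\tau/\sigma_0}\,(\log d)^{3/4}$ for all large $d$.
\end{theorem}
\begin{proof}
Let $F(y)=\Prb(\log Y\le\log t_c+\sigma_0y)$, so that $q=F(h)$.
Its empirical version $\widehat F(y)$ is observed for $y\le0$.
Since $\sigma\ge\sigma_0$, Fourier inversion gives, for $N\ge1$,
\[
|F^{(N)}|\le\frac1{2\pi}\int_{\mathbb R}|\xi|^{N-1}e^{-\xi^2/2}\,d\xi\le\sqrt{N!}.
\]
Take $N=\lceil1.2\log d\rceil$.
Map the zeros $x_j$ of the Chebyshev polynomial $\mathcal T_N$ affinely from $[-1,1]$ to points $y_j\in[-\sqrt N,0]$.
The point $h$ corresponds to $x=1+2h/\sqrt N$, where
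\[
\mathcal T_N(x)=\cosh\bigl\{2N\operatorname{arsinh}(\sqrt h\,N^{-1/4})\bigr\}\le\exp(2\sqrt h\,N^{3/4}).
\]
The Lagrange weights for extrapolation to $h$ are $\omega_j=\mathcal T_N(x)/\{(x-x_j)\mathcal T_N'(x_j)\}$.
Because $|\mathcal T_N'(x_j)|\ge N$, their absolute sum satisfies $M=\sum_j|\omega_j|\le\sqrt N\,\mathcal T_N(x)/(2h)$.
Thus $M^2/n\to0$, as $4\times1.2^{3/4}<5$.
The interpolation remainder formula and $N!\ge(N/e)^N$ give
\[
\Bigl|q-\sum_j\omega_jF(y_j)\Bigr|
\le\frac2{\sqrt{N!}}\Bigl(\frac{\sqrt N}4\Bigr)^N\mathcal T_N(x)
\le2\Bigl(\frac{\sqrt e}4\Bigr)^N\mathcal T_N(x)\le d^{-1.05},
\]
where we used $1.2\log(4/\sqrt e)>1.06$.

Define $\widehat r=1-d^{-1.05}-\sum_j\omega_j\widehat F(y_j)$.
Then $\widetilde q=1-\E\widehat r$ lies in $[q,q+2d^{-1.05}]$, so $(\widetilde q-q)^2/\widetilde q\le2d^{-1.05}$ and $1-\widetilde q\ge r_0/2$.
The sum defining $\widehat r$ is an average of $n$ independent terms, each bounded by $M$ and equal to zero for a censored unit.
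Hence $\Var\widehat r\le M^2\widetilde q/n$.
Proposition~\ref{prop:upper} applies with $\delta\to0$.
\end{proof}

\section{Unequal and randomized allocation}
\label{sec:allocation}
Redistributing the units in advance does not avoid the lower bounds.

\begin{corollary}[Fixed allocations]
Theorems~\ref{thm:wlower} and~\ref{thm:llower} hold for every nonrandom allocation with an average of at most $n$ units per component.
\end{corollary}
\begin{proof}
At least half the components receive at most $2n$ units.
Both proofs verify \eqref{eq:criterion} when $n$ is replaced by $2n$.
In the proof of Proposition~\ref{prop:lower}, use the priors $\pi^\pm$ for those components and fix the others at $\vartheta_0$.
The bound on total variation remains valid.
The numbers of mission failures have variances at most $dq_{\max}$ and means differing by at least $d\Delta/2$.
A voting threshold midway between the means completes the argument.
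\end{proof}

Randomizing the allocation has a different effect.
We now regard the sample sizes as part of the data, so that coverage and \eqref{eq:adequate} are averaged over them.

\begin{proposition}[Randomized allocation]
In the Weibull model, suppose that $n/(\log d)^2\to\infty$.
Then there is an adequate randomized plan, drawn before testing, with at most $n$ units per component in expectation.
\end{proposition}
\begin{proof}
Let $F_1$ and $F_2$ be a component's probabilities of failure by times $t_c$ and $t_c/e$, and put $H_k=-\log(1-F_k)$.
Then $-\log r=H_1(H_1/H_2)^\tau$, which has bounded gradient on the convex cone $e^a\le H_1/H_2\le e^b$.
Since $F_2\le F_1\le q\le1-r_0$, the probability $q$ is a Lipschitz function of $(F_1,F_2)$.
Extend it to a Lipschitz function on the plane and evaluate it at the failure fractions of the first $l$ units.
The resulting estimator satisfies $\E(\widehat q_l-q)^2\le Cq/l$.

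Put $j_*=\lceil4\log_2d\rceil$ and $m=\lfloor n/(j_*+1)\rfloor$.
Independently for each component, draw level $j\in\{1,\ldots,j_*\}$ with probability $2^{-j}$, and level zero with the remaining probability.
Test $2^jm$ units, which uses at most $n$ in expectation.
Define
\[
1-\widehat r=d^{-2}+\widehat q_m+2^j(\widehat q_{2^jm}-\widehat q_{2^{j-1}m}),
\]
omitting the last term at level zero.
The mean telescopes to $\widetilde q=d^{-2}+\E\widehat q_{2^{j_*}m}$, which lies in $[q,q+2d^{-2}]$ because $m\to\infty$.
Each level contributes at most $Cq/m$ to the second moment of the last term, so $\Var\widehat r\le Cj_*\widetilde q/m$.
Since $j_*/m\to0$, Proposition~\ref{prop:upper} applies with $\delta\to0$.
\end{proof}

Below the Weibull threshold, the corollary rules out a uniformly consistent limit that is valid conditionally on an allocation of this average size.
The situation resembles the example of \citet{robinsritov1997}, where known randomization permits inference that is unavailable from the likelihood alone.

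\section{Concluding remarks}
\label{sec:conclusion}
For the censored models studied here, the sample size determines whether better computation can help.
Below the lower bounds, even an exactly computed Buehler limit with the best ordering is uninformative for some highly reliable voting systems.
Above the upper bounds, evaluating the reliability polynomial at suitable component estimates gives a consistent certified limit.
The two ranges meet at \eqref{eq:threshold} for Weibull components.

Several questions remain.
For lognormal components we have found the exponent $3/4$ and the dependence on $\tau/\sigma_0$, but the leading constant is only confined to $[1/2,5]$.
We have not shown that $(\log d)^2$ is the best rate for randomized plans.
The upper bounds use the restriction $r_i\ge r_0$, and they do not reduce the cost of evaluating $f$.
Finally, the thresholds are asymptotic and we report no numerical study, so the performance of \eqref{eq:estimator} for systems of moderate size is untested.

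\end{document}
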